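# On Anchored Coresets and the Price of Speed in Individually Fair Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Individually fair clustering asks for a center among the $n/k$ nearest neighbours of every point. Computing these constraints takes quadratic time, and the existing coreset avoids this only by enlarging the neighbourhoods. We determine how much fairness a fast algorithm must give up when the neighbourhoods are exact. In time $\tilde O(nk)$ we find at most $k$ random *anchors* that reduce the problem to unconstrained clustering. This gives fairness factor 5 and a constant cost ratio for $k$-median, $k$-means and $k$-center. In general metrics, 5 is optimal even in time $n^{3/2-\delta}k^{O(1)}$, unless NP = RP. For $k$-center we obtain the entire trade-off: the best factor is 5, 4 or 2 as the exponent of $n$ in the running time lies in $(1,3/2)$, in $(3/2,2)$, or above 2.

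## 1 INTRODUCTION

Jung et al. (2019) call a clustering *individually fair* if every point $x$ has a center within its fair radius $r(x)$, the distance to its $\lceil n/k\rceil$-th nearest neighbour. Polynomial time algorithms can come within a constant factor of the cheapest fair clustering while serving each $x$ within $3r(x)$ (Vakilian and Yalçıner, 2022). They start from the radii, whose computation already reads all $n^2$ distances.

Chhaya et al. (2022) proposed to avoid this expense with a coreset. Their guarantee refers to the radius that encloses $(1+O(\epsilon))n/k$ points. This *relaxed* radius can exceed $r(x)$ by any factor, for instance in a tight, isolated community of $n/k$ points. Their work therefore raises a basic question: what fairness can be guaranteed for the true radii, without the time to compute them?

We answer it as follows. The factors below compare against exactly fair solutions; the theorems allow any benchmark fairness $\alpha\ge1$.

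1. We construct *anchored coresets*. Every solution containing the anchors is 5-fair, and some such solution has nearly optimal cost, up to a constant. Any unconstrained algorithm can then finish the job. The total time is $\tilde O(nk)$.
2. We estimate all fair radii within a factor $2+\epsilon$ in time $\tilde O(n^{3/2}k^{1/2})$. This gives fairness $4+\epsilon$ for $k$-center.
3. Unless NP = RP, fairness below 5 needs essentially $n^{3/2}$ distance queries, and fairness below 4 needs essentially $n^2$. This holds for every $\ell_p$ objective and every polynomial cost ratio.

| Work | Objective | Fairness | Cost ratio | Time |
|---|---|---|---|---|
| Chhaya et al. (2022) | median | 15, relaxed radii | $O(1)$ | $\tilde O(nk)+\mathrm{poly}(k)$ |
| Bateni et al. (2024) | means | 6 | $O(1)$ | $\tilde O(nk^2)$, radii given |
| Ebbens et al. (2024) | center | 10 | $2+\epsilon$ | $\tilde O(nk)$ |
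| Corollary 5 | median, means | **5** | $O(1)$ | $\tilde O(nk)$ |
| Theorem 6 | median, means | $3+\epsilon$ | $O(1)$ | $\tilde O(nk)$, radii given or relaxed |
| Corollary 11 | center | **5** | 2 | $\tilde O(nk)$ |
| Corollary 11 | center | $\mathbf{4+\epsilon}$ | 2 | $\tilde O(n^{3/2}k^{1/2})$ |

The table suppresses dependence on $\epsilon$ and on the dimension. We know of no earlier lower bound that trades running time against fairness for this problem.

## 2 RELATED WORK AND NOTATION

Mahabadi and Vakilian (2020) added a cost objective to the model of Jung et al. and obtained fairness 7. Chakrabarty and Negahbani (2021) and Vakilian and Yalçıner (2022) improved the guarantees through linear programming. The coreset of Chhaya et al. turns fairness $\beta$ into $2\beta+1$ for the relaxed radii, which gives the entry 15 above.

Bateni et al. (2024) give a fast local search that accepts arbitrary radius bounds as input. We borrow their word *anchor*, although their anchors only mark zones that must contain a center. The closest work is that of Ebbens et al. (2024). They estimate the radii within a factor 5 in near-linear time, and obtain fairness 2 for $k$-center in quadratic time. Feeding their estimates to the algorithm of Bateni et al. gives fairness 30 for $k$-means.

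Several ingredients below are known. Greedy selection by increasing radius goes back to Plesník (1987) and Chan et al. (2006), and farthest-first traversal to Gonzalez (1985). Chhaya et al. use the fact that a uniform sample meets every fair ball. Our factor 3 radius estimate is a standard triangle inequality argument; compare Goswami et al. (2020). Set Cover reductions are also standard, and Dabas et al. (2026) use one for fair facility location.

**Notation.** The input is a metric space $(P,d)$ with $n\ge k$ points. A distance query takes unit time, so for Euclidean data our running times are multiplied by the dimension. Let $B(x,t)$ be the closed ball, and $r_j(x)$ the least $t$ with $|B(x,t)|\ge j$. Put $q=\lceil n/k\rceil$ and $r=r_q$. Since $r$ is 1-Lipschitz,

$$y\in B(x,r(x))\ \Longrightarrow\ r(y)\le 2r(x).\tag{1}$$

A *solution* is a set $S\subseteq P$ of at most $k$ centers. It is *$\beta$-fair* if $d(x,S)\le\beta r(x)$ for all $x$. Its cost, $\mathrm{cost}_p(S)$, is the $\ell_p$ norm of $(d(x,S))_{x\in P}$. The cases $p=1,2,\infty$ are $k$-median, $k$-means and $k$-center.

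Fix $\alpha\ge1$. We assume that an $\alpha$-fair solution exists, as it always does for $\alpha\ge2$, and let $\mathrm{OPT}_p$ be the least cost of one. A *$(\beta,\gamma)$-solution* is a $\beta$-fair solution of cost at most $\gamma\,\mathrm{OPT}_p$. High probability means $1-n^{-c}$ for any desired constant $c$. The notation $\tilde O$ hides factors polylogarithmic in $n$ and the aspect ratio. Proofs are in the appendix.

## 3 FAIR CLUSTERING IN NEAR-LINEAR TIME

### 3.1 Anchored Coresets

Our summary settles the fairness constraints in advance by fixing some centers. The danger is that these centers use up a budget that a cheap solution needs elsewhere. The second condition below excludes this.

**Definition 1.** *A random set $F\subseteq P$ with $|F|\le k$ is a $(\beta,\kappa)$-anchor set if:*

1. *With high probability, $F$ is $\beta$-fair.*
2. *For each $\alpha$-fair solution $O$ and each $p\in[1,\infty)$, with probability at least $1/4$ some solution $O'\supseteq F$ has $\mathrm{cost}_p(O')\le\kappa\,\mathrm{cost}_p(O)$.*

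*An anchored coreset is such a set $F$ together with an ordinary $\epsilon$-coreset $C$, that is, a weighted set preserving the cost of every solution within $1\pm\epsilon$.*

For Euclidean $k$-median and $k$-means, one can take $|C|=k\epsilon^{-4}\,\mathrm{polylog}(k/\epsilon)$ (Cohen-Addad et al., 2021). The total size is then independent of $n$ and of the dimension.

### 3.2 Anchor Construction Algorithm

A greedy scan of a sample can select atypical points, which are expensive to keep as centers. Algorithm 1 waits until a whole pool of nearby sample points needs a center, and opens a random member of that pool.

> **Algorithm 1: Anchors**
>
> **In:** $(P,d)$, $k$, $\alpha$. **Out:** a set $F$.
>
> 1. Let $L=\min\{q,\lceil c\ln n\rceil\}$ for a large constant $c$. Put each point in $R$ independently with probability $\min\{1,2L/q\}$.
> 2. Compute $r(y)$ exactly for each $y\in R$. Set $F=\emptyset$.
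> 3. Let $t$ run in increasing order through all values $r(y)$ and $d(y,z)$ with $y,z\in R$. Call $y\in R$ *active* if $r(y)\le t$ and $d(y,F)>2\alpha t$ for the current $F$.
> 4. At each $t$, while some $z\in R$ has at least $L$ active points in $B(z,t)$, call these points a *pool* and add a uniformly random one to $F$.

#### 3.2.1 Analysis of Algorithm

**Theorem 2.** *Algorithm 1 returns a $(4\alpha+1,\,4\alpha+5)$-anchor set. With high probability it takes time $\tilde O(nk)$.*

The theorem follows from two lemmas. The first says that the anchors are fair, well separated, and no more concentrated than a uniform sample.

**Lemma 3.** *The output of Algorithm 1 has the following properties.*

1. *With high probability, $F$ is $(4\alpha+1)$-fair.*
2. *The balls $B(f,\alpha r(f))$, $f\in F$, are disjoint.*
3. *$\Pr[y\in F]\le 2/q$ for every $y\in P$.*

The second bounds the damage of exchanging centers for anchors. Only the innermost points of a cluster need to be paid for, since the fairness of $F$ protects the others.

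**Lemma 4.** *Suppose $d(x,F)\le\beta r_j(x)$ for all $x$. Let $O$ be a solution and $\phi:F\to O$ an injection. Then $O'=(O\setminus\phi(F))\cup F$ is a solution, and for $p<\infty$,*

$$\mathrm{cost}_p(O')\le(\beta+1)\,\mathrm{cost}_p(O)+\Big(j\sum_{f\in F}d(\phi(f),F)^p\Big)^{1/p}.$$

We obtain a black-box reduction to clustering without constraints.

**Corollary 5.** *Let $p<\infty$. Suppose unconstrained weighted metric $\ell_p$ clustering has a $\gamma$-approximation in time $T(n,k)$. Then a $(4\alpha+1,\,2\gamma(4\alpha+5))$-solution can be found with high probability in time $\tilde O(nk+T(n,k))$. In particular, for $k$-median and $k$-means a $(4\alpha+1,O(\alpha))$-solution can be found in time $\tilde O(nk)$.*

Time $\Omega(nk)$ is necessary for $k$-median even without fairness (Mettu and Plaxton, 2002). When the radii are known, or may be relaxed, the same method gives a smaller factor.

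**Theorem 6.** *Let $q\le j\le\min\{2q,n\}$ and $0<\eta\le1$. Suppose we are given values $t(x)\in[r(x),r_j(x)]$. For $p\in\{1,2\}$, in time $\tilde O(nk)$ we can find with high probability a solution $S$ of cost $O(\alpha/\eta)\,\mathrm{OPT}_p$ such that $d(x,S)\le(2\alpha+1+\eta)\,t(x)$ for all $x$.*

*Such values can be computed in time $O(n^2)$ for $j=q$, and in time $\tilde O(nk/\epsilon^2)$ for $j=\lceil(1+\epsilon)q\rceil$.*

For $k$-center we use a direct argument that keeps the cost ratio at 2.

**Lemma 7.** *Given $X\subseteq P$ and values $u(x)\ge r(x)$ for $x\in X$, in time $\tilde O(nk)$ we can find a solution $S$ with $\mathrm{cost}_\infty(S)\le2\,\mathrm{OPT}_\infty$ and $d(x,S)\le2\alpha u(x)$ for all $x\in X$.*

## 4 ESTIMATING THE FAIR RADII

A *$c$-estimate* is a function $u$ with $r(x)\le u(x)\le c\,r(x)$ for all $x$.

**Theorem 8.** *With high probability, a 3-estimate can be computed in time $\tilde O(nk)$. For $0<\epsilon\le1$, a $(2+\epsilon)$-estimate can be computed in time $\tilde O(n^{3/2}k^{1/2}/\epsilon)$.*

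### 4.1 Algorithm and Analysis

We work at one scale $t$, inside a set $Y\subseteq P$ of $N\ge q$ points. Write $A(x)=B(x,t)\cap Y$ and $A^+(x)=B(x,2t)\cap Y$. The label *sparse* is valid for $x$ if $|A(x)|<q$. The label *dense* is valid if $|A^+(x)|\ge q$. Every point has a valid label, and we need to find one.

Sampling succeeds unless both balls have nearly $q$ points. In that case the annulus between them is nearly empty, so nearby undecided points form almost a clique at distance $t$. Algorithm 2 labels such a group at once. It finds a single number that lies between $|A(x)|$ and $|A^+(x)|$ for almost every member $x$.

> **Algorithm 2: Labelling a near-clique**
>
> **In:** $T\subseteq Y$. **Out:** labels for most of $T$.
>
> 1. Set $I=\emptyset$ and $W=Y$. For the current $W$, write $W_x=\{z\in W: z\in A(x)\text{ or }z\notin A^+(x)\}$.
> 2. While $W\ne\emptyset$:
>    - Estimate $|W_x|/|W|$ within $1/8$ for each $x\in T$, using $O(\log n)$ samples from $W$.
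>    - If no estimate exceeds $3/8$, leave the loop. Otherwise pick $c\in T$ whose estimate does.
>    - Set $I\leftarrow I\cup(W\cap A(c))$, then $W\leftarrow W\setminus W_c$ and $T\leftarrow T\cap A(c)$.
> 3. Label all remaining points of $T$ dense if $|I|+|W|/2\ge q$, and sparse otherwise.

**Lemma 9.** *Suppose $|T\setminus A(c)|\le s$ for every $c\in T$. With high probability, Algorithm 2 takes time $\tilde O(N)$, gives only valid labels, and labels all but $O(s\log n)$ points of $T$.*

**Lemma 10.** *With high probability, all points of $Y$ can be validly labelled in time $\tilde O(N^2/\sqrt q)$.*

**Corollary 11.** *For $k$-center and fixed $\alpha,\epsilon$, we can find with high probability a $(4\alpha+1,2)$-solution in time $\tilde O(nk)$, a $(4\alpha+\epsilon,2)$-solution in time $\tilde O(n^{3/2}k^{1/2})$, and a $(2\alpha,2)$-solution in time $\tilde O(n^2)$.*

The last of these three bounds is due to Ebbens et al. (2024).

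## 5 LOWER BOUNDS

The fairness factors in Corollaries 5 and 11 are optimal, as are the exponents at which they change.

**Theorem 12.** *Fix a rational $\alpha\ge1$, $p\in[1,\infty]$ and $\delta>0$, and a positive integer $c$. Suppose a randomized polynomial time algorithm finds a $(\beta,n^c)$-solution with probability at least $2/3$ whenever an $\alpha$-fair solution exists. Then NP = RP in each of the following cases:*

1. *$\beta<4\alpha+1$, and the algorithm makes at most $n^{3/2-\delta}k^{O(1)}$ distance queries.*
2. *$\beta<4\alpha$, and it makes at most $n^{2-\delta}k^{O(1)}$ distance queries.*
3. *$\beta<2\alpha$.*

We hide a point of small radius beside each element of a Set Cover instance. A fast algorithm cannot tell whether these points are present, so it must serve every element. It must also keep the cost low in case they are absent, which leaves it only enough centers for a small cover.

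### 5.1 The Hard Instances

Take a Set Cover instance with $m$ elements, $\ell$ sets and budget $1\le h\le m$, in which every element belongs to some set. Let $k=2m+1$. Let $q$ be a power of 4 that is a sufficiently large polynomial in $m+\ell$, and let $n=kq$. Divide the $n$ points into the following *parts*:

- a gadget $P_e$ for each element $e$;
- a single point for each set;
- $k-h\ge2$ *remote* parts with internal distances 1, sharing the remaining points as evenly as possible.

The base distance $D$ is $2\alpha$ between two sets, and between $P_e$ and a set containing $e$. It is $4\alpha$ between any other two non-remote parts. It is $\Lambda=(4\alpha+2)n^{c+1}$ if either part is remote. Points $x,y$ in different parts have distance $D+\chi(x)+\chi(y)$, where $\chi$ is 1 on the *probes* defined next and 0 elsewhere.

There are two types of gadget, each with a *null* and a *planted* version. All gadgets of an instance have the same type and version, and are drawn independently.

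**Type I.** There are $2q$ ground points and $\sqrt q$ probes. Two ground points, or two probes, are at distance 2. Let $\theta=q^{-1/2}\log_2q$. Each probe–ground pair independently has distance 1 with probability $1/2-\theta$, and distance 3 otherwise. In the planted version, one uniformly random *special* probe uses probability $1/2+\theta$.

**Type II.** There are two halves of $q-1$ points each. Distances are 1 within a half and 2 across. In the planted version, one uniformly random cross pair has distance 1, and its endpoints are *special*.

Call a solution *covering* if, for each $e$, it contains a point of $P_e$ or a set containing $e$.

**Lemma 13.** *These instances are metrics. If there is a cover of size at most $h$, then with probability $1-o(1)$ the instance has an $\alpha$-fair solution and the following hold.*

1. *In a null instance, every solution of cost at most $n^c\,\mathrm{OPT}_p$ has at most $h$ non-remote centers.*
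2. *In a planted instance, every $\beta$-fair solution is covering, provided $\beta<4\alpha+1$ for type I or $\beta<4\alpha$ for type II.*

**Lemma 14.** *For an algorithm making at most $Q$ queries, the total variation distance between its outputs on null and planted instances is $O(\sqrt Q\,q^{-3/4}\log q)$ for type I, and at most $Q/(q-1)^2$ for type II.*

The same instances show, with no complexity assumption, that Theorem 8 has the right thresholds.

**Corollary 15.** *Already for $k=3$, computing a $c$-estimate with probability $2/3$ requires $\Omega(n^{3/2}/\log^2n)$ queries if $c<3$, and $\Omega(n^2)$ queries if $c<2$.*

## 6 CONCLUSION

Individual fairness with exact radii can be enforced by a near-linear preprocessing step that does not depend on the objective. Its factor $4\alpha+1$ is optimal for every exponent below $3/2$, unless NP = RP. For $k$-center, the optimal factor then drops to $4\alpha$, and at exponent 2 to $2\alpha$.

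Two questions remain. For $k$-median and $k$-means with constant cost ratio and exponent between $3/2$ and 2, we only locate the best factor in $[4\alpha,4\alpha+1]$. Also, our lower bounds concern general metrics, and Euclidean data may allow smaller factors.

## A APPENDIX

We use the following Chernoff bounds. Let $Z$ be a sum of independent indicators and let $0<\xi\le1$. If $\mathbb EZ\ge M$, then $\Pr[Z\le(1-\xi)M]\le e^{-\xi^2M/2}$. If $\mathbb EZ\le M$, then $\Pr[Z\ge(1+\xi)M]\le e^{-\xi^2M/3}$.

For the sample $R$ of Algorithm 1 they give, with high probability,

$$|R|=O(k\log n)\quad\text{and}\quad|R\cap B(x,r(x))|\ge L\ \text{ for all }x.\tag{2}$$

For the second claim, either $R=P$, or $L\ge c\ln n$ and each count has mean at least $2L$.

## B PROOFS FOR NEAR-LINEAR TIME CLUSTERING

### B.1 Proof of Lemma 3

*Part 1.* Assume (2). Fix $x$ and let $T=R\cap B(x,r(x))$. Let $t$ be the larger of the diameter of $T$ and $\max_{y\in T}r(y)$. The sweep visits $t$, and $t\le2r(x)$ by (1).

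Any $z\in T$ has $T\subseteq B(z,t)$. So when the loop at $t$ ends, some $y\in T$ is inactive. Since $r(y)\le t$, this means $d(y,F)\le2\alpha t$. Hence $d(x,F)\le r(x)+4\alpha r(x)$.

*Part 2.* If $f$ is added at time $t$ and $f'$ was added earlier, then $d(f,f')>2\alpha t\ge\alpha r(f)+\alpha r(f')$.

*Part 3.* A pool at time $t$ has diameter at most $2t\le2\alpha t$. After the draw, all its members are inactive forever. Thus each point belongs to at most one pool, from which it is drawn with conditional probability at most $1/L$. It follows that $\Pr[y\in F]\le\Pr[y\in R]/L\le2/q$. □

### B.2 Proof of Lemma 4

Injectivity gives $|O'|\le|O|$. Assign each $x$ to a nearest center $o\in O$. If $o\notin\phi(F)$, then $d(x,O')\le d(x,O)$. Otherwise $d(x,O')\le d(x,o)+d(o,F)$.

If $d(x,o)\ge r_j(o)$, then $d(o,F)\le\beta r_j(o)\le\beta d(x,o)$. Therefore, for every $x$,

$$d(x,O')\le(\beta+1)\,d(x,O)+e(x),$$

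where $e(x)=d(o,F)$ if $o\in\phi(F)$ and $d(x,o)<r_j(o)$, and $e(x)=0$ otherwise. For each $o$, fewer than $j$ points satisfy $d(x,o)<r_j(o)$. Minkowski's inequality completes the proof. □

### B.3 Proof of Theorem 2

The disjoint balls of Lemma 3 contain at least $q$ points each, so $|F|\le k$. Let $O$ be $\alpha$-fair, and let $\phi(f)$ be a center of $O$ nearest to $f$. It lies in $B(f,\alpha r(f))$, so $\phi$ is injective. By part 3 of Lemma 3,

$$\mathbb E\Big[q\sum_{f\in F}d(\phi(f),F)^p\Big]\le q\sum_{y\in P}\Pr[y\in F]\,d(y,O)^p\le2\,\mathrm{cost}_p(O)^p.$$

By Markov's inequality, the quantity in brackets is at most $3\,\mathrm{cost}_p(O)^p$ with probability at least $1/3$. With probability at least $1/4$, this holds and $F$ is also $(4\alpha+1)$-fair. Lemma 4 with $j=q$ then gives the ratio $4\alpha+2+3^{1/p}\le4\alpha+5$.

Computing the radii of $R$ takes time $O(n|R|)$. During the sweep, maintain the number of active points in each $B(z,t)$, and keep the values $d(y,F)$ in a heap. Each $y$ is active during a single interval, so each pair $(y,z)$ causes at most two count updates. Each draw costs $\tilde O(|R|)$. By (2), the total time is $\tilde O(n|R|)=\tilde O(nk)$. □

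### B.4 Proof of Corollary 5

Contract $F$ to one point $*$ of weight $n$. The resulting metric is

$$d_F(x,*)=d(x,F),\qquad d_F(x,y)=\min\{d(x,y),\,d(x,F)+d(y,F)\}.$$

After $O(nk)$ preprocessing it can be queried in constant time. For $S\subseteq P\setminus F$ we have $d_F(x,S\cup\{*\})=d(x,S\cup F)$.

Run the unconstrained algorithm with $k-|F|+1$ centers. Its weighted cost $V$ is at most $\gamma\,\mathrm{cost}_p(O')$ for every solution $O'\supseteq F$. Its center nearest to $*$ is at distance at most $V/n^{1/p}$. Replacing that center by $*$ raises each distance by at most this amount, and so raises the cost by at most $V$. Undoing the contraction gives a solution that contains $F$ and costs at most $2V$.

Repeat $O(\log n)$ times with fresh anchors and keep the cheapest result. With high probability every result is $(4\alpha+1)$-fair, and some run meets condition 2 of Definition 1 for an optimal $O$.

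For the last claim we use the result of Mettu and Plaxton (2002). For metric $k$-median and $k$-means with weights in $[1,n]$, it gives an $O(1)$-approximation with high probability in time $\tilde O(nk)$. □

### B.5 Proof of Theorem 6

Put $\beta=2\alpha+1+\eta$. Scan the points by increasing $t(x)$. Whenever $d(x,F)>\beta t(x)$, add a uniformly random point of $B(x,t(x))$ to $F$. At the end, $d(x,F)\le\beta t(x)\le\beta r_j(x)$ for all $x$.

Let $x_i$ trigger the $i$-th draw $f_i$, and put $t_i=t(x_i)$. For $i<i'$,

$$d(x_{i'},f_i)>\beta t_{i'},\tag{3}$$

and hence $d(x_{i'},x_i)>2\alpha t_{i'}$. So the balls $B(x_i,\alpha t_i)$ are disjoint. This gives $|F|\le k$, $\Pr[y\in F]\le1/q$ for every $y$, and running time $\tilde O(nk)$.

An $\alpha$-fair solution $O$ has distinct centers $b_i\in B(x_i,\alpha t_i)$. Let $o_i\in O$ be nearest to $f_i$, and put $\delta_i=d(f_i,o_i)$. Then $\delta_i\le d(f_i,b_i)\le(\alpha+1)t_i$.

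Fix $\tau\ge0$ and put $K=(\alpha+1)/\eta$. For each $i$ with $\delta_i\le\tau$, choose $c_i=b_i$ if $\eta t_i\le\tau$, and $c_i=o_i$ otherwise. In both cases $d(c_i,f_i)\le K\tau$.

The chosen centers are distinct. Suppose $c_i=c_{i'}$ with $i<i'$. Since $b_i\ne b_{i'}$ and $t_i\le t_{i'}$, we must have $\eta t_{i'}>\tau$ and $c_{i'}=o_{i'}$. Then

$$d(x_{i'},f_i)\le t_{i'}+\tau+(\alpha+1)t_i\le(\alpha+2+\eta)t_{i'}\le\beta t_{i'},$$

contradicting (3).

So for every $\tau$, at least $|\{i:\delta_i\le\tau\}|$ centers of $O$ lie within $K\tau$ of $F$. Processing anchors by increasing $\delta_i$, we can choose an injection $\phi$ with $d(\phi(f_i),F)\le K\delta_i$. Also $\mathbb E[j\sum_i\delta_i^p]\le2\,\mathrm{cost}_p(O)^p$. Lemma 4 and Markov's inequality give, with probability at least $1/3$, a solution containing $F$ with cost ratio at most $\beta+1+3K$. Finish as in B.4.

For $j=q$, compute $t=r$ directly. For $j=\lceil(1+\epsilon)q\rceil$, draw $M=\Theta(k\epsilon^{-2}\log n)$ uniform samples. Let $t(x)$ be the distance from $x$ to its $\lceil(1+\epsilon/2)qM/n\rceil$-th nearest sample. Chernoff bounds for the open ball of radius $r(x)$ and the closed ball of radius $r_j(x)$ give $r(x)\le t(x)\le r_j(x)$. □

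### B.6 Proof of Lemma 7

Scan $X$ by increasing $u$, selecting $x$ if it is farther than $2\alpha u(x)$ from all selected points. Let $f_1,\dots,f_a$ be selected, and put $\tau_i=\alpha u(f_i)$, $\tau_0=0$ and $\tau_{a+1}=\infty$. The balls $B(f_i,\tau_i)$ are disjoint and contain at least $q$ points each, so $a\le k$.

For $0\le i\le a$, extend $\{f_1,\dots,f_i\}$ to $k$ points by farthest-first traversal. Call the result $S_i$ and its cost $g_i$. We claim that

$$g_i\le2\Delta_i,\qquad\text{where }\Delta_i=\max\{\tau_i,\mathrm{OPT}_\infty\}.\tag{4}$$

Otherwise, consider the $k-i$ added points and one further farthest point. They are more than $2\Delta_i$ from each other and from $f_1,\dots,f_i$. Their balls of radius $\Delta_i$, together with $B(f_1,\tau_1),\dots,B(f_i,\tau_i)$, form $k+1$ disjoint balls. Each contains a center of an optimal $\alpha$-fair solution, which is impossible.

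Call $i$ *good* if $g_i\le2\tau_{i+1}$. The index $a$ is good. Binary search therefore finds a good $i$ such that $i=0$ or $i-1$ is not good, using $O(\log(k+1))$ traversals of time $O(nk)$. If $i>0$, then $2\tau_i<g_{i-1}\le2\Delta_{i-1}$, which forces $\tau_i<\mathrm{OPT}_\infty$. In either case (4) gives $g_i\le2\,\mathrm{OPT}_\infty$.

A point $x\in X$ scanned before $f_{i+1}$ (any $x\in X$, if $i=a$) is within $2\alpha u(x)$ of $\{f_1,\dots,f_i\}$. Every other $x\in X$ has $d(x,S_i)\le g_i\le2\tau_{i+1}\le2\alpha u(x)$. □

## C PROOFS FOR ESTIMATING THE FAIR RADII

### C.1 Proof of Lemma 9

With high probability all estimates are accurate. Each update then removes at least a quarter of $W$, so there are $O(\log n)$ updates. Each takes time $\tilde O(N)$ and removes at most $s$ points from $T$.

The sets $I$ and $W$ stay disjoint, and every $x$ still in $T$ satisfies

$$I\subseteq A^+(x),\qquad A(x)\subseteq I\cup W.$$

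This holds initially. An update with $c$ keeps only points $x$ with $d(x,c)\le t$. For these, $A(c)\subseteq A^+(x)$ and $A(x)\subseteq A^+(c)$. The update adds to $I$ only points of $A(c)$, and deletes from $I\cup W$ only points outside $A^+(c)$. Both inclusions therefore persist.

At termination, $|W_x|\le|W|/2$ for every remaining $x$. Hence

$$|A(x)|\le|I|+|W_x|\le|I|+|W|/2\le|I|+|W\setminus W_x|\le|A^+(x)|,$$

and the label is valid. □

### C.2 Proof of Lemma 10

Run one round for each $s=q/2,q/4,\dots$ with $s\ge\sqrt q$. We show that each round starts with $O(s(N/q)\log^2n)$ unlabelled points. This is clear for the first round. A round has two steps.

*Sampling.* For each unlabelled $x$, estimate $|A(x)|$ and $|A^+(x)|$ from $\Theta(Nqs^{-2}\log n)$ uniform samples of $Y$. Label $x$ sparse if the first estimate is below $q-s/2$. Otherwise label it dense if the second is above $q+s/2$. By Chernoff bounds with $\xi=\Theta(s/q)$, these labels are valid, and each surviving $x$ satisfies

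$$|A(x)|>q-s,\qquad|A^+(x)|<q+s.$$

This step takes time $\tilde O((sN/q)\cdot Nq/s^2)=\tilde O(N^2/s)$.

*Grouping.* Draw $\Theta((N/q)\log n)$ fresh points of $Y$. Since $|A(x)|>q/2$, each survivor $x$ has one of them in $A(x)$ with high probability. Group the survivors by such a point. A group $T$ has diameter at most $2t$, so every $c\in T$ satisfies

$$|T\setminus A(c)|\le|A^+(c)\setminus A(c)|<2s.$$

Apply Lemma 9 to every group. This step takes time $\tilde O(N^2/q)$ and leaves $O(s(N/q)\log^2n)$ points unlabelled, with a constant independent of the round.

After the last round, $\tilde O(N/\sqrt q)$ points remain. This also holds if $q<4$ and there are no rounds. Label these points by reading all their distances. The total time is $\tilde O(N^2/\sqrt q)$. □

### C.3 Proof of Theorem 8

If $q=1$, all radii are zero, so assume $q\ge2$. Take $R$ as in Algorithm 1 and put

$$\rho(x)=\min_{y\in R}\{d(x,y)+r(y)\}.$$

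This function is 1-Lipschitz and takes time $\tilde O(nk)$ to compute. We have $\rho\ge r$ because $r$ is 1-Lipschitz, and $\rho\le3r$ by (1) and (2).

For each integer power $t$ of $1+\epsilon/2$, let $Y_t=\{y:t<\rho(y)\le4t\}$. Label $Y_t$ at scale $t$ using Lemma 10. If $|Y_t|<q$, label all its points sparse. For each $x$ and $t$ we now obtain a true statement:

- If $\rho(x)\le2t$, then $r(x)\le2t$.
- If $\rho(x)>3t$, then $r(x)>t$.
- Otherwise $B(x,t)\subseteq Y_t$. A sparse label then gives $r(x)>t$, and a dense label gives $r(x)\le2t$.

Let $t$ be the least grid value for which we obtain $r(x)\le2t$, and set $u(x)=2t$. The preceding grid value gives $r(x)>t/(1+\epsilon/2)$, so $u(x)<(2+\epsilon)r(x)$.

Each point lies in $O(1/\epsilon)$ of the sets $Y_t$. The labelling time is therefore

$$\tilde O\Big(\sum_t|Y_t|^2/\sqrt q\Big)=\tilde O\big(n^2/(\epsilon\sqrt q)\big)=\tilde O(n^{3/2}k^{1/2}/\epsilon).\qquad\square$$

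### C.4 Proof of Corollary 11

Apply Lemma 7 with $X=R$ and $u=r$. By (1) and (2), every $x$ has a center within $r(x)+2\alpha\cdot2r(x)$. For the other two bounds take $X=P$, with $u$ a $(2+\epsilon/(2\alpha))$-estimate or with $u=r$. □

## D PROOFS FOR THE LOWER BOUNDS

### D.1 Proof of Lemma 13

*Metric.* A triangle within a type I gadget has sides $(2,2,2)$, $(2,1,1)$, $(2,1,3)$ or $(2,3,3)$. Distances within any other part lie in $\{1,2\}$. The base distance $D$ is a metric, which handles triangles meeting three parts. If $x\ne y$ share a part and $z$ lies outside it, then

$$|d(x,z)-d(y,z)|\le1\le d(x,y)\le3\le d(x,z)+d(y,z).$$

*Radii.* By Chernoff bounds, with probability $1-o(1)$ the number of ground points at distance 1 from each probe is within $\theta q$ of its mean $q\pm2\theta q$. A special probe then has at least $q$ such neighbours, and every other probe has fewer than $q-\sqrt q$. On this event the radii are as follows.

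- Special points of either type have $r=1$.
- Other probes have $r=3$. Only their ground neighbours and the $\sqrt q$ probes of their gadget are at distance less than 3.
- All other gadget points have $r=2$. At most $1+\sqrt q$ points in type I, or $q-1$ in type II, are at distance less than 2.
- Set points have $r\ge2\alpha$.
- Remote points have $r\ge\Lambda$, since each remote part has between 1 and $q-1$ points.

*Null instances.* Open a cover of size at most $h$ and one point in each remote part. Probes are served within $2\alpha+1\le3\alpha$, and all other points within $2\alpha$. This solution is $\alpha$-fair, so $\mathrm{OPT}_p\le(2\alpha+1)n$. A solution that misses a remote part costs at least $\Lambda>n^c\,\mathrm{OPT}_p$. This proves part 1.

*Planted instances.* Open the cover and one special point in each gadget, using at most $h+m\le k$ centers. Special points are served within 1, remote points within $\Lambda$, and the others as before. So this solution is $\alpha$-fair.

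Any $\beta$-fair solution has a center within distance $\beta$ of a special point $x\in P_e$. Apart from $P_e$ and the sets containing $e$, all points are at distance at least $4\alpha+\chi(x)$ from $x$. This proves part 2. □

### D.2 Proof of Lemma 14

By convexity we may fix the algorithm's random choices. We may also assume that it never repeats a query.

For type I, fix the tuple $J$ of special probes. The two distributions differ only on pairs joining a probe of $J$ to a ground point of its gadget. Each such query contributes Kullback–Leibler divergence $O(\theta^2)$. By the chain rule, the transcripts satisfy

$$\mathrm{KL}(\text{null}\,\|\,\text{planted}_J)=O(\theta^2)\cdot\mathbb E_{\rm null}[\text{number of such queries}].$$

The null transcript is independent of $J$, and each probe is special with probability $1/\sqrt q$. So the average divergence over $J$ is $O(\theta^2Q/\sqrt q)$. Pinsker's and Jensen's inequalities give the claim.

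For type II, the null instance determines a fixed sequence of queries. Each is a planted pair with probability at most $1/(q-1)^2$. The two executions agree unless one of them is. □

### D.3 Proof of Theorem 12

Use type I in case 1, and type II otherwise. Given a Set Cover instance, run the algorithm on a null instance, stopping it at its time and query bounds. Accept if the output is covering and has at most $h$ non-remote centers.

If we accept, replacing each center in a gadget $P_e$ by a set containing $e$ gives a cover of size at most $h$. So we never accept wrongly.

Now suppose that such a cover exists. In cases 1 and 2, choose the polynomial $q$ large enough that the failure probability in Lemma 13 and the distance in Lemma 14 are both at most $0.01$. This is possible because $n=kq$ and $\delta>0$ is fixed.

On a planted instance, the output is covering with probability at least $2/3-0.01$. On a null instance, it is therefore covering with probability at least $2/3-0.02$. It also has at most $h$ non-remote centers with probability at least $2/3-0.01$. So we accept with probability greater than $1/4$.

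In case 3, all gadget points of the null instance have radius 2, and $2\beta<4\alpha$. Every $\beta$-fair solution is then covering, so we accept with probability at least $2/3$.

In each case Set Cover is in RP. □

### D.4 Proof of Corollary 15

Take $m=\ell=h=1$, so that $k=3$ and $n=3q$. Use the radii computed in D.1. For $c<3$ and type I, a $c$-estimate gives some probe a value below 3 exactly when the instance is planted. For $c<2$ and type II, it gives some gadget point a value below 2 exactly when the instance is planted. In both cases the output distributions have total variation distance at least $1/3-o(1)$, and Lemma 14 gives the bounds. □
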